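# The possible tail exponents of finite-time ruin probabilities with dependent net loss and random discount

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the discrete-time risk model with i.i.d. pairs of net loss $X$ and random discount $Y$, Breiman-type theorems give the ruin probability $\psi_n(x)$ the same tail exponent at every horizon $n$. Under conditional dependence, however, Breiman's formula for $XY$ can hold although $Y$ has a heavier tail than $X$. We ask how the exponent can then vary with $n$.

We prove that a sequence $(a_n)$ with positive infimum satisfies $\psi_n(x)=x^{-a_n+o(1)}$ for all $n$, for some joint law, if and only if its decrements $a_n-a_{n+1}$ are nonnegative and log-convex. Each such sequence is realized by a conditionally dependent vector that obeys Breiman's formula and has every $\psi_n$ regularly varying.

We then prescribe regularly varying margins, with $X$ two-sided and $Y$ heavier than the right tail of $X$. We find all sequences attained by couplings in which $XY$ has the exponent of $X$. The answer depends on the left tail of $X$. For such margins, with $Y$ bounded away from zero, we also compute the exponents under a negatively correlated Gaussian copula.

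## 1. Introduction

Breiman's theorem says that an independent factor with enough moments changes a regularly varying tail only by a constant. Applied once in each period of a risk model, it gives ruin probabilities that decay with the same power of the initial wealth at every finite horizon. This paper determines what else can happen when the two risks of a period are dependent.

Let $(X,Y),(X_i,Y_i)$, $i\ge1$, be i.i.d. random vectors, where the net loss $X$ has distribution $F$ on $(-\infty,\infty)$ and the random discount $Y$ has distribution $G$ on $(0,\infty)$. Following Nyrhinen [14] and Tang and Tsitsiashvili [15], put

$$M_n=\max_{0\le k\le n}\ \sum_{i=1}^kX_i\prod_{j=1}^iY_j,\qquad \psi_n(x)=\mathrm P(M_n>x),\quad x\ge0. \tag{1.1}$$

Then $\psi_n(x)$ is the probability of ruin by time $n$ with initial wealth $x$. In particular, $\psi_1(x)=\mathrm P(XY>x)$.

Limits are taken as $x\to\infty$ unless otherwise stated. We write $\overline F=1-F$, $t^+=\max\{t,0\}$ and $t^-=(-t)^+$. The class $\mathscr R_a$ consists of the measurable, eventually positive functions $f$ with $f(\tau x)\sim\tau^af(x)$ for each $\tau>0$. We use the uniform convergence theorem, Potter's bounds and asymptotic inversion as in Theorems 1.5.2, 1.5.6 and 1.5.12 of Bingham et al. [1].

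For a function $f\ge0$, let

$$\underline e(f)=\liminf\frac{-\ln f(x)}{\ln x},\qquad \overline e(f)=\limsup\frac{-\ln f(x)}{\ln x}.$$

When these agree, their value $e(f)$ is the *exponent* of $f$. A function in $\mathscr R_{-a}$ has exponent $a$. We abbreviate

$$\underline\alpha_n=\underline e(\psi_n),\qquad\overline\alpha_n=\overline e(\psi_n),\qquad\alpha_n=e(\psi_n).$$

These quantities are nonincreasing in $n$, because $\psi_n\le\psi_{n+1}$. The following facts are classical.

**Proposition 1.A.** *Let $\xi,\eta$ be independent nonnegative random variables with tails $f_\xi,f_\eta$, and let $a,b>0$.*

*(i) $\underline e(f_\xi)$ equals the moment index $\sup\{p\ge0:\mathrm E\xi^p<\infty\}$.*

*(ii) If $f_\xi\in\mathscr R_{-a}$ and $0<\mathrm E\eta^p<\infty$ for some $p>a$, then $\mathrm P(\xi\eta>x)\sim\mathrm E\eta^a\,f_\xi(x)$.*

*(iii) If $f_\xi\in\mathscr R_{-a}$ and $f_\eta\in\mathscr R_{-b}$, then $\mathrm P(\xi+\eta>x)\sim f_\xi(x)+f_\eta(x)$, and the tail of $\xi\eta$ belongs to $\mathscr R_{-\min\{a,b\}}$.*

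For (i), see Lehtomaa [11, (1.12)]. Part (ii) is Breiman's theorem [2, 5]. For (iii), see Feller [8, VIII.8] and Embrechts and Goldie [7].

Breiman's theorem has been extended to several dependence structures. Yang and Wang [16] treated Sarmanov distributions, and Cui and Wang [6] used the following structure, for which see also Li et al. [13].

**Definition 1.1.** The vector $(X,Y)$ is *conditionally dependent* (CD) if, for some positive function $s(\cdot)$ and some version of the conditional distribution, $\mathrm P(X>x\mid Y=y)\sim\overline F(x)s(y)$ uniformly in $y$.

**Theorem 1.A** ([6, Theorem 2.1(i)]). *Let $(X,Y)$ be CD, with $\overline F\in\mathscr R_{-\alpha}$, $\overline G(x)=o(\overline F(x))$ and $\mathrm EY^{\alpha+\varepsilon}s(Y)<\infty$ for some $\varepsilon>0$. Then*

$$\mathrm P(XY>x)\sim\mathrm E\big(Y^\alpha s(Y)\big)\overline F(x). \tag{1.2}$$

From this they derive the estimate

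$$\psi_n(x)\sim\psi_1(x)\sum_{i=0}^{n-1}(\mathrm EY^\alpha)^i. \tag{1.3}$$

Related estimates under dependence are due to Chen [3] and Chen and Yuan [4]. For independent risks, Hashorva and Li [10] and Li and Tang [12] allow the discount to dominate, and Gao et al. [9] allow $\mathrm EY^\alpha=\infty$ when $\overline G=o(\psi_1)$. In the regularly varying cases of these works, the moment index of $M_n$ is the same for all $n\ge2$.

The closest work on arbitrary dependence is that of Lehtomaa [11]. In our notation, his Corollary 2, Theorem 2 and Theorem 3 give the following.

**Theorem 1.B.** *Let $\mathrm P(X>0)>0$, $\mathrm P(Y=1)<1$ and $n\ge2$.*

*(i) If $X\ge0$, then $\underline\alpha_n=\min\{\underline\alpha_1,\underline e(\overline G)\}$.*

*(ii) If $m=\operatorname{ess\,sup}M_{n-1}<\infty$, then $h(m)\le\underline\alpha_n\le h(m-)$, where $h(c)$ is the moment index of $Y(X+c)^+$.*

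*(iii) If $\sup_kM_k$ is unbounded, its moment index is $\min\{\underline\alpha_1,\kappa\}$, where $\kappa=\sup\{p\ge0:\mathrm EY^p\le1\}$.*

The arXiv version of [11] also states (ii) for $m=\infty$, with $h(\infty)=\lim_{c\to\infty}h(c)$. This would make $\underline\alpha_n$ constant for $n\ge2$ whenever $XY$ is unbounded above. The proof of the lower bound needs $m<\infty$, however, and Example 2.1 below shows that the bound fails for $m=\infty$.

Our starting point is the observation in [6] that a decaying $s(\cdot)$ weakens the moment condition on $Y$. Suppose that

$$\mathrm P(X>x\mid Y=y)=\overline F(x)s(y)\qquad\text{for all }x\ge0,\ y>0. \tag{1.4}$$

Then (1.2) is Proposition 1.A(ii) for the law $s(y)G(dy)$, and the condition $\overline G=o(\overline F)$ can be dropped. So Breiman's formula can hold when $Y$ is much heavier than $X$, while the right side of (1.3) is infinite for $n\ge2$. Large discounts then arrive together with insurance profits, which may offset earlier losses. It is natural to ask:

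> *Which sequences $\alpha_1,\alpha_2,\dots$ can occur, and which of them occur with given margins?*

In Section 2 we show that finite exponents, when they exist, form an orbit of a concave map. We then prove that nonnegative, log-convex decrements characterize the possible sequences with positive infimum (Theorem 2.1). In Section 3 we solve the problem for given regularly varying margins, among couplings in which $XY$ has the exponent of $X$ (Theorem 3.1). We also treat the Gaussian copula (Theorem 3.2).

## 2. Tail exponents for dependent random vectors

### 2.1. Concepts, examples and properties

Splitting off the first period in (1.1) gives the standard recursion

$$M_0=0,\qquad M_{n+1}\overset{d}{=}Y(X+M_n)^+, \tag{2.1}$$

where $M_n$ is independent of $(X,Y)$ on the right. We will use two elementary inequalities. For $M\ge0$, real $t$ and $0<p\le a$,

$$(t+M)^+\le t^++M\mathbf 1_{\{M>t^-\}},\qquad M^p\mathbf 1_{\{M>t^-\}}\le(1+M)^a(1+t^-)^{p-a}. \tag{2.2}$$

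**Definition 2.1.** Put $W=1+X^-$. The *exponent map* of $(X,Y)$ is

$$\Phi(a)=\sup\{p\in[0,a]:\ \mathrm EY^pW^{p-a}<\infty\},\qquad a\ge0.$$

For $\gamma>0$, we also put $J_\gamma(y)=\mathrm P(Y>y,\ X>-y^\gamma)$.

**Proposition 2.1.** *The map $\Phi$ is concave, nondecreasing and continuous, and $\min\{a,\underline e(\overline G)\}\le\Phi(a)\le a$. Moreover, $\mathrm EY^pW^{p-a}<\infty$ whenever $0\le p<\Phi(a)$.*

*Proof.* By Hölder's inequality, the set

$$D=\{(a,p):0\le p\le a,\ \mathrm EY^pW^{p-a}<\infty\}$$

is convex. It contains every point $(a,0)$. Hence its vertical sections are intervals containing $0$, and its upper boundary $\Phi$ is concave. Monotonicity and the lower bound follow from $W\ge1$. Concavity gives continuity on $(0,\infty)$, and $0\le\Phi(a)\le a$ gives it at $0$. $\square$

**Proposition 2.2.** *Assume that $\overline\alpha_1<\infty$. For all $n\ge1$ and $\gamma>0$,*

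$$\Phi(\underline\alpha_n)\le\underline\alpha_{n+1}\le\Phi(\overline\alpha_n) \tag{2.3}$$

*and*

$$\overline\alpha_{n+1}\le\frac{\overline e(J_\gamma)+\gamma\overline\alpha_n}{1+\gamma}. \tag{2.4}$$

*In particular, if $\alpha_n$ exists, then the moment index of $M_{n+1}$ is $\Phi(\alpha_n)$.*

*Proof.* Let $0<p<\Phi(\underline\alpha_n)$. By continuity, there is an $a<\underline\alpha_n$ with $p<\Phi(a)\le a$. By (2.1) and (2.2),

$$\mathrm EM_{n+1}^p\le2^p\Big(\mathrm E(X^+Y)^p+\mathrm E(1+M_n)^a\,\mathrm EY^pW^{p-a}\Big).$$

The right side is finite, because $p<a<\underline\alpha_n\le\underline\alpha_1$ and $p<\Phi(a)$. This proves the first inequality in (2.3).

Next, let $0<p<\underline\alpha_{n+1}$ and $a>\overline\alpha_n$, so that $p<a$. There is a $c>0$ with $\psi_n(2w)\ge cw^{-a}$ for all $w\ge1$. On the event $\{M_n>2W\}$ we have $X+M_n>W$. Therefore

$$\infty>\mathrm EM_{n+1}^p\ge\mathrm E\big(Y^pW^p\psi_n(2W)\big)\ge c\,\mathrm EY^pW^{p-a}.$$

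Thus $p\le\Phi(a)$. Letting $a\downarrow\overline\alpha_n$ proves the second inequality.

Finally, (2.1) gives $\psi_{n+1}(y^{1+\gamma})\ge J_\gamma(y)\psi_n(2y^\gamma)$, and (2.4) follows on taking logarithms. $\square$

The next result gives a sufficient condition for all the exponents to exist.

**Proposition 2.3.** *Assume that $\alpha_1$ exists and is finite, and that $K(\gamma)=e(J_\gamma)\in[0,\infty]$ exists for every $\gamma>0$. Then every $\alpha_n$ exists, and*

$$\alpha_{n+1}=\min\Big\{\alpha_n,\ \inf_{\gamma>0}\frac{K(\gamma)+\gamma\alpha_n}{1+\gamma}\Big\}. \tag{2.5}$$

*Proof.* Suppose that $a=\alpha_n$ exists, and let $\phi$ be the right side of (2.5). By (2.4), $\overline\alpha_{n+1}\le\phi$. By (2.3), it remains to show that $\Phi(a)\ge\phi$.

Let $0<p<p'<\phi$ and $\sigma=a-p>0$. For each $\gamma$ we have $K(\gamma)>p'-\gamma\sigma$, so $J_\gamma(y)\le y^{\gamma\sigma-p'}$ for large $y$. Choose $\delta>0$ with $\delta\sigma<p'-p$, and an integer $N$ with $N\delta\sigma>p$. For $y\ge1$,

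$$W^{-\sigma}\le y^{-N\delta\sigma}+\sum_{i=1}^Ny^{-(i-1)\delta\sigma}\mathbf 1_{\{X>-y^{i\delta}\}}.$$

Hence, for large $y$,

$$\mathrm EY^pW^{-\sigma}\mathbf 1_{\{y<Y\le2y\}}\le2^p\big(y^{p-N\delta\sigma}+Ny^{p-p'+\delta\sigma}\big).$$

Both powers of $y$ are negative. Summing over $y=2^j$ gives $\mathrm EY^pW^{p-a}<\infty$, so $\Phi(a)\ge p$. $\square$

We now introduce the components from which examples will be built. For a finite measure $\mu$ on $(-\infty,\infty)\times(0,\infty)$ and a random variable $M\ge0$ with tail $f$, put

$$T_\mu f(x)=\int\mathrm P\big(y(t+M)>x\big)\,\mu(dt,dy),\qquad\|\mu\|_{p,a}=\int y^p(1+t^-)^{p-a}\,\mu(dt,dy).$$

If $\pi$ is the law of $(X,Y)$, then (2.1) reads $\psi_{n+1}=T_\pi\psi_n$. If $\mu$ is carried by $\{t\le0\}$ and $0<p\le a$, then (2.2) and Markov's inequality give

$$T_\mu f(x)\le x^{-p}\,\|\mu\|_{p,a}\,\mathrm E(1+M)^a. \tag{2.6}$$

**Definition 2.2.** Let $b,\gamma>0$. A *curve of type $(b,\gamma)$* is the image of a measure $c\,w^{-2}dw$ on $(w_0,\infty)$, with $c,w_0>0$, under a map $w\mapsto(-v(w),g(w))$. Here $v\ge0$ and $g>0$ are nondecreasing, $v\in\mathscr R_{\gamma/b}$ and $g\in\mathscr R_{1/b}$. The *line* of the curve is

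$$\ell(a)=\frac{b+\gamma a}{1+\gamma}.$$

Along such a curve, the discount has tail exponent $b$ and the accompanying profit is roughly its $\gamma$-th power.

**Proposition 2.4.** *Let $\mu$ be a curve of type $(b,\gamma)$.*

*(i) If $f\in\mathscr R_{-a}$ is the tail of a nonnegative random variable and $a>b$, then $T_\mu f\in\mathscr R_{-\ell(a)}$. More precisely, if $v(w_x)g(w_x)\sim x$, then*

$$T_\mu f(x)\sim\frac{cb}{1+\gamma}\,B\big(a-\ell(a),\ell(a)\big)\,\frac{f(v(w_x))}{w_x}, \tag{2.7}$$

*where $B$ is the beta function.*

*(ii) If $0<p<\min\{a,\ell(a)\}$, then $\|\mu\|_{p,a}<\infty$.*

*Proof.* (i) Since $vg\in\mathscr R_{(1+\gamma)/b}$, its asymptotic inverse $w_x$ exists and belongs to $\mathscr R_{b/(1+\gamma)}$. Put $z_x=v(w_x)$, which belongs to $\mathscr R_{\gamma/(1+\gamma)}$. The substitution $w=\tau w_x$ gives

$$T_\mu f(x)=\frac{cf(z_x)}{w_x}\int_{w_0/w_x}^\infty\frac{f\big(v(\tau w_x)+x/g(\tau w_x)\big)}{f(z_x)}\,\frac{d\tau}{\tau^2}.$$

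For each $\tau$, the ratio in the integral tends to $(\tau^{\gamma/b}+\tau^{-1/b})^{-a}$. For $\tau\ge1$ it is at most $1$, by monotonicity.

For $\tau<1$, choose $\varepsilon\in(0,\min\{a,1/b\})$ with $(1/b-\varepsilon)(a-\varepsilon)>1$. Potter's bound gives $g(\tau w_x)\le C\tau^{1/b-\varepsilon}g(w_x)$ for large $x$. This holds on the whole range $w_0/w_x<\tau<1$, because $g$ is nondecreasing and $w_0>0$. Hence the argument of $f$ is at least $c'z_x\tau^{-(1/b-\varepsilon)}$ for some $c'>0$. By Potter's bound for $f$, the ratio is at most $C'\tau^{(1/b-\varepsilon)(a-\varepsilon)}$, which is integrable against $\tau^{-2}d\tau$ on $(0,1)$.

Dominated convergence therefore applies. The substitution $u=\tau^{(1+\gamma)/b}$ gives

$$\int_0^\infty(\tau^{\gamma/b}+\tau^{-1/b})^{-a}\frac{d\tau}{\tau^2}=\frac b{1+\gamma}B\big(a-\ell(a),\ell(a)\big).$$

This proves (2.7), whose right side belongs to $\mathscr R_{-\ell(a)}$.

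(ii) The function $g(w)^p(1+v(w))^{p-a}w^{-2}$ is bounded on bounded subsets of $(w_0,\infty)$. It is regularly varying with index $(p+\gamma(p-a))/b-2$, which is less than $-1$ because $p<\ell(a)$. $\square$

Our first example uses the difference construction of [6, Proposition 2.5], now with the heavier variable as the discount. It does not rely on the CD property.

**Example 2.1.** Let $\xi$ and $\eta$ be independent and positive, with tails in $\mathscr R_{-\alpha}$ and $\mathscr R_{-\beta}$ respectively, where $0<\beta<\alpha$. Put $X=\xi-\eta$ and $Y=\eta$. In this example only, let $\psi_0$ be the tail of $\xi$ and let $\alpha_0=\alpha$. Then $\alpha_n=\beta+2^{-n}(\alpha-\beta)$, and for $n\ge0$,

$$\psi_{n+1}(x)\sim\frac\beta2\,B(\alpha_n-\alpha_{n+1},\alpha_{n+1})\,\overline G(\sqrt x)\,\psi_n(\sqrt x). \tag{2.8}$$

Indeed, the law $\mu$ of $(-\eta,\eta)$ is a curve of type $(\beta,1)$ with $c=1$ and $w_x=1/\overline G(\sqrt x)$. We have $\psi_{n+1}=T_\mu f$, where $f$ is the tail of $\xi+M_n$. By induction and Proposition 1.A(iii), $f\sim\psi_n$, so (2.7) gives (2.8).

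The same computation with $f$ the tail of $\xi+c$ shows that $h(c)=\alpha_1$ for every finite $c\ge0$ in Theorem 1.B(ii). Nevertheless, $\alpha_n<\alpha_1$ for all $n\ge2$.

The second example shows that the restrictions found below depend on the existence of the exponents. The idea of a threshold that takes several periods to reach appears in [11, Example 2].

**Example 2.2.** *Every nonincreasing sequence $(a_n)$ with positive infimum is the sequence of moment indices $(\underline\alpha_n)$ of some model.*

Let $(k_j)$ be a sequence of integers $\ge2$ taking each such value infinitely often. Put $N_j=e^{L_j}$ and $L_{j+1}=e^{N_j}$, with $L_1\ge4$ so large that the probabilities below sum to less than $1$. Let $(X,Y)$ take the values

$$A_j=(1,L_j)\ \text{ with probability }L_j^{-a_1},\qquad B_j=(-L_j^{k_j-3/2},N_j)\ \text{ with probability }N_j^{-a_{k_j}},$$

and the value $(0,1)$ otherwise. By (2.1), $M_n$ has the law of $R_n$, where $R_0=0$ and $R_i=Y_i(X_i+R_{i-1})^+$.

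The atoms $A_j$ give $\underline\alpha_1\le a_1$. If $k_j=n\ge2$, then $n-1$ steps $A_j$ followed by one step $B_j$ give $R_n\ge N_j$. This path has probability $(\ln N_j)^{-(n-1)a_1}N_j^{-a_n}$. Hence $\underline\alpha_n\le a_n$ for all $n$.

For the converse, fix $n$. Call a step $i\le n$ *late* if it equals some $B_j$ with $k_j>n$, and call a late step *active* if $R_i>0$. Let $\Pi$ be the product of the $Y_i$ over the steps that are not late. Then $\mathrm E\Pi^p<\infty$ for $p<a_n$. By induction, $R_i$ is at most $i$ times the product of those $Y_l$, $l\le i$, whose steps are active or not late.

If there are active steps, let $j$ be the largest index for which $B_j$ is one of them. There are two cases.

- If some step that is not late is an atom of index greater than $j$, then $N_j\le\ln\Pi$.
- Otherwise, all factors in the above product before the first active occurrence of $B_j$ are at most $L_j$. That occurrence then requires $L_j^{n-1/2}<nL_j^{n-1}$, so $N_j<e^{n^2}$.

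Thus $R_n\le n\Pi(e^{n^2}+\ln\Pi)^n$ always holds, and $\underline\alpha_n\ge a_n$.

### 2.2. A characterization theorem

For a sequence $(a_n)_{n\ge1}$, put $d_n=a_n-a_{n+1}$. Consider the condition

$$d_n\ge0\quad\text{and}\quad d_{n+1}^2\le d_nd_{n+2}\qquad\text{for all }n\ge1. \tag{2.9}$$

Under (2.9), $d_2=0$ implies $d_n=0$ for all $n\ge2$, while $d_2>0$ implies $d_n>0$ for all $n\ge1$.

Suppose that (2.9) holds, $d_2>0$ and $a_\infty=\lim_n a_n>0$. Define

$$r_k=\frac{d_{k+1}}{d_k},\qquad\gamma_k=\frac{r_k}{1-r_k},\qquad b_k=a_k-\frac{d_k}{1-r_k}. \tag{2.10}$$

The ratios $r_k$ are nondecreasing, and they are less than $1$ because $\sum_k d_k<\infty$. Since $a_k-a_\infty=\sum_{j\ge k}d_j\ge d_k/(1-r_k)$, we have $b_k\ge a_\infty$.

A curve of type $(b_k,\gamma_k)$ has the line $\ell_k(a)=b_k+r_k(a-b_k)$. This line passes through $(a_k,a_{k+1})$ and $(a_{k+1},a_{k+2})$. To list each line only once, put

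$$I=\{1\}\cup\{k\ge2:r_k>r_{k-1}\}.$$

**Proposition 2.5.** *Let $(a_n)$ satisfy (2.9) and have positive infimum. Let $(X,Y)$ have the law $\pi_++\pi_-$, where $\pi_-$ is carried by $\{t\le0\}$ and $\pi_+=F_+\otimes G_+$. Here $F_+$ is a finite measure on $(0,\infty)$ with tail in $\mathscr R_{-a_1}$, and $G_+$ is a distribution on $(0,\infty)$ with all positive moments finite. Then $\psi_n\in\mathscr R_{-a_n}$ for all $n$ in each of the following cases.*

*(i) $d_2=0$, and $\pi_-$ is a product measure whose second margin has tail in $\mathscr R_{-a_2}$.*

*(ii) $d_2>0$, and*

$$\pi_-=\sum_{k\in I}\varepsilon_k\mu_k+\mu_*,\qquad0<\varepsilon_k\le\varepsilon_k^0.$$

*Here $\mu_k$ is a curve of type $(b_k,\gamma_k)$, and the $\varepsilon_k^0>0$ are constants depending only on $(a_n)$ and $(\mu_k)$. The measure $\mu_*$ is either zero or a curve whose line satisfies $\ell_*(a_n)\ge a_{n+1}$ for all $n$.*

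*Proof.* By Breiman's theorem, $\psi_1\in\mathscr R_{-a_1}$. Assume that $\psi_n\in\mathscr R_{-a_n}$. Since $a_n\le a_1$, parts (ii) and (iii) of Proposition 1.A give

$$T_{\pi_+}\psi_n\in\mathscr R_{-a_n}. \tag{2.11}$$

It suffices to prove that $T_{\pi_-}\psi_n\in\mathscr R_{-a_{n+1}}$. Indeed, a sum of two regularly varying functions is regularly varying with the larger index.

(i) Let $(X',Y')$ have the normalized law $\pi_-$, independently of $M_n$. Since $X'\le0$, dominated convergence gives $\mathrm P(X'+M_n>x)\sim\psi_n(x)$. By Proposition 1.A(iii), the tail of $Y'(X'+M_n)^+$ belongs to $\mathscr R_{-a_2}$, and $a_2=a_{n+1}$.

(ii) We first choose the constants $\varepsilon_k^0$. The lines satisfy

$$\ell_{k+1}(a_n)-\ell_k(a_n)=(r_{k+1}-r_k)(a_n-a_{k+1}).$$

Thus, for fixed $n$, the sequence $\ell_k(a_n)$ is nonincreasing for $k\le n$ and equals $a_{n+1}$ at $k=n$. After that it is nondecreasing, with a strict increase at each $k\in I$, $k>n$. Consequently,

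$$I_n=\{k\in I:\ell_k(a_n)=a_{n+1}\}$$

is a nonempty subset of $\{1,\dots,n\}$, and $\inf_{k\in I\setminus I_n}\ell_k(a_n)>a_{n+1}$.

All the slopes are less than $1$. We can therefore choose $p_n$ and $a_n'$ with

$$a_{n+1}<p_n<a_n'<a_n,\qquad p_n<\ell_k(a_n')\quad\text{for all }k\in I\setminus I_n.$$

By Proposition 2.4(ii), $\|\mu_k\|_{p_n,a_n'}<\infty$ for $k\in I\setminus I_n$. Put

$$\varepsilon_k^0=2^{-k}\Big(1+\sum_{n<k}\|\mu_k\|_{p_n,a_n'}\Big)^{-1}.$$

Then $\sum_{k\in I\setminus I_n}\varepsilon_k\|\mu_k\|_{p_n,a_n'}<\infty$ for every $n$.

We return to the induction step. Since $\mathrm E(1+M_n)^{a_n'}<\infty$, inequality (2.6) gives

$$\sum_{k\in I\setminus I_n}\varepsilon_kT_{\mu_k}\psi_n(x)=O(x^{-p_n}). \tag{2.12}$$

For $k\in I_n$ we have $\ell_k(a_n)=a_{n+1}<a_n$, and hence $a_n>b_k$. Proposition 2.4(i) gives $T_{\mu_k}\psi_n\in\mathscr R_{-a_{n+1}}$.

The same argument applies to $\mu_*$ if $\ell_*(a_n)=a_{n+1}$. If $\ell_*(a_n)>a_{n+1}$, then Proposition 2.4(ii) and (2.6) give $T_{\mu_*}\psi_n(x)=O(x^{-p})$ for some $p>a_{n+1}$.

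So $T_{\pi_-}\psi_n$ is a nonempty finite sum of functions in $\mathscr R_{-a_{n+1}}$, plus a term of smaller order. It therefore belongs to $\mathscr R_{-a_{n+1}}$. $\square$

We can now prove the main result.

**Theorem 2.1.** *Let $(a_n)_{n\ge1}$ be a sequence of real numbers with positive infimum. The following statements are equivalent.*

*(i) For some random vector $(X,Y)$, $\psi_n(x)=x^{-a_n+o(1)}$ for every $n$.*

*(ii) For some CD random vector $(X,Y)$ with $\overline F\in\mathscr R_{-a_1}$, Breiman's formula (1.2) holds with $\alpha=a_1$ and a finite constant, and $\psi_n\in\mathscr R_{-a_n}$ for every $n$.*

*(iii) Condition (2.9) holds.*

*Proof.* Clearly (ii) implies (i).

Assume (i). Then $d_n\ge0$, and $a_{n+1}=\Phi(a_n)$ by Proposition 2.2. In particular, $d_n=0$ implies $d_{n+1}=0$. So we need only check (2.9) when $d_n,d_{n+1}>0$. In that case, concavity of $\Phi$ gives

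$$\frac{d_{n+1}}{d_n}=\frac{\Phi(a_n)-\Phi(a_{n+1})}{a_n-a_{n+1}}\le\frac{\Phi(a_{n+1})-\Phi(a_{n+2})}{a_{n+1}-a_{n+2}}=\frac{d_{n+2}}{d_{n+1}}.$$

This proves (iii).

Assume (iii). We choose $\pi_-$ as follows.

- If $d_2=0$, let $\pi_-$ be one half of the product of the unit mass at $0$ and a Pareto law of index $a_2$.
- If $d_2>0$, let $\mu_k$ be the curve with $c=w_0=1$, $v(w)=w^{\gamma_k/b_k}$ and $g(w)=w^{1/b_k}$. Put $\pi_-=\frac12\sum_{k\in I}\varepsilon_k^0\mu_k$.

In both cases $\pi_-$ has total mass $m\in(0,1)$. Let $G_-$ be its second margin. Put $G_+(dy)=Ce^{-y}G_-(dy)$, where $C$ normalizes the mass to $1$. Let $F_+$ be $1-m$ times a Pareto law of index $a_1$.

For the law $F_+\otimes G_++\pi_-$, Proposition 2.5 gives $\psi_n\in\mathscr R_{-a_n}$ for all $n$. Moreover, $G=G_-+(1-m)G_+$, so (1.4) holds with

$$s(y)=\frac{Ce^{-y}}{1+(1-m)Ce^{-y}}>0.$$

Thus $(X,Y)$ is CD, and (1.2) follows from Breiman's theorem for $G_+$. $\square$

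**Remark 2.1.** (i) The proof that (i) implies (iii) does not use the positive infimum. Hence, whenever the exponents exist and are finite, either $\alpha_2=\alpha_3=\cdots$, or $\alpha_1>\alpha_2>\alpha_3>\cdots$. For instance, the exponent cannot fall in the second and third periods and then stop.

(ii) In the strictly decreasing case, $d_n\ge d_1(d_2/d_1)^{n-1}$, so convergence is at most geometrically fast. It can be much slower, since $a_n=1+1/n$ satisfies (2.9).

## 3. Applications to risk theory

An insurer may know the margins of its two risks much better than their dependence. In this section we fix $F$ and $G$ and assume that

$$\overline F\in\mathscr R_{-\alpha},\qquad F(-\,\cdot)\in\mathscr R_{-\lambda},\qquad\overline G\in\mathscr R_{-\beta},\qquad0<\beta<\alpha<\infty,\quad0<\lambda<\infty. \tag{3.1}$$

A *coupling* is a joint law with these margins. Put

$$q=\frac{\beta}{\beta+\lambda}.$$

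We first consider couplings with $\alpha_1=\alpha$. These include every coupling for which (1.2) holds with a finite positive constant.

**Theorem 3.1.** *Assume (3.1).*

*(1) Every coupling with $\alpha_1=\alpha$ satisfies*

$$\beta\le\underline\alpha_n\le\overline\alpha_n\le\beta+q^{n-1}(\alpha-\beta),\qquad n\ge1. \tag{3.2}$$

*(2) For a real sequence $(a_n)$ with $a_1=\alpha$, the following statements are equivalent.*

*(i) Some coupling has $\psi_n(x)=x^{-a_n+o(1)}$ for every $n$.*

*(ii) Some CD coupling satisfies (1.2) with a finite constant and has $\psi_n\in\mathscr R_{-a_n}$ for every $n$.*

*(iii) Condition (2.9) holds, and*

$$0\le a_{n+1}-\beta\le q(a_n-\beta)\qquad\text{for all }n\ge1. \tag{3.3}$$

*Proof.* (1) By Proposition 2.1, $\Phi(\beta)=\beta$. The lower bound then follows by induction from (2.3) and the monotonicity of $\Phi$.

If $\gamma>\beta/\lambda$, then

$$\overline G(y)\ge J_\gamma(y)\ge\overline G(y)-F(-y^\gamma)\sim\overline G(y)\qquad\text{as }y\to\infty.$$

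So $e(J_\gamma)=\beta$. Letting $\gamma\downarrow\beta/\lambda$ in (2.4), we obtain

$$\overline\alpha_{n+1}-\beta\le q(\overline\alpha_n-\beta), \tag{3.4}$$

which gives the upper bound.

(2) Clearly (ii) implies (i). By Theorem 2.1, (3.2) and (3.4), (i) implies (iii). Assume (iii), so that $a_n\downarrow\beta$. We construct a coupling with exactly the margins $F$ and $G$.

We first treat the positive losses. Put $m=F(0)\in(0,1)$. Choose $\delta>0$ with $\mathrm Ee^{-\delta Y}\ge1-m$, and let $s(y)=e^{-\delta y}/\mathrm Ee^{-\delta Y}$. Let $F_+$ and $F_-$ be the restrictions of $F$ to $(0,\infty)$ and $(-\infty,0]$. Put

$$G_+(dy)=s(y)G(dy),\qquad G_-=G-(1-m)G_+.$$

Then $G_-$ is a nonnegative measure of mass $m$, and its tail is equivalent to $\overline G$. For any measure $\pi_-$ with margins $F_-$ and $G_-$, the law $F_+\otimes G_++\pi_-$ is a coupling satisfying (1.4), and hence (1.2).

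If $d_2=0$, then $a_2=\beta$. We take $\pi_-=m^{-1}F_-\otimes G_-$ and apply Proposition 2.5(i).

Now let $d_2>0$, and use the notation (2.10). For $n\ge k$, we have

$$d_kr_k^{n-k}\le d_n\le a_n-\beta\le q^{n-1}(\alpha-\beta).$$

Letting $n\to\infty$ gives $r_k\le q$, that is, $\gamma_k\le\beta/\lambda$. Since also $b_k\ge\beta$, the numbers

$$\theta_{k,1}=\lambda\gamma_k/b_k,\qquad\theta_{k,2}=\beta/b_k$$

lie in $(0,1]$.

Let $U$ be uniform on $(0,1)$. Take nonincreasing quantile functions $Q_1\ge0$ and $Q_2>0$ on $(0,1)$ such that $-Q_1(U)$ has law $F_-/m$ and $Q_2(U)$ has law $G_-/m$. By (3.1), the functions $Q_1(1/w)$ and $Q_2(1/w)$ belong to $\mathscr R_{1/\lambda}$ and $\mathscr R_{1/\beta}$ respectively.

For a measure $\nu$ on $(0,1)^2$, let $\widehat\nu$ be the image of $m\nu$ under

$$(z_1,z_2)\mapsto(-Q_1(z_1),Q_2(z_2)).$$

If $\nu$ has uniform margins, then $\widehat\nu$ has margins $F_-$ and $G_-$.

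For $k\in I$, let $\nu_k$ be the law of $(U^{\theta_{k,1}},U^{\theta_{k,2}})$. With $w=1/U$, we see that $\mu_k=\widehat\nu_k$ is a curve of type $(b_k,\gamma_k)$. Choose $0<\varepsilon_k\le\varepsilon_k^0$ so small that

$$\sum_{k\in I}\varepsilon_k\big(\theta_{k,1}^{-1}+\theta_{k,2}^{-1}\big)\le\tfrac12.$$

The parts of the two uniform margins not used by $\sum_k\varepsilon_k\nu_k$ have distribution functions

$$\Lambda_i(z)=z-\sum_{k\in I}\varepsilon_kz^{1/\theta_{k,i}},\qquad0\le z\le1,\quad i=1,2.$$

The difference quotients of $\Lambda_i$ lie in $[1/2,1]$. So $\Lambda_i$ is an increasing bijection from $[0,1]$ onto $[0,u_*]$, where $u_*=1-\sum_k\varepsilon_k$. By dominated convergence, $\Lambda_i(z)/z$ has a limit in $[1/2,1]$ as $z\downarrow0$.

Let $\nu_*$ be the image of Lebesgue measure on $(0,u_*)$ under $u\mapsto(\Lambda_1^{-1}(u),\Lambda_2^{-1}(u))$. Then $\sum_k\varepsilon_k\nu_k+\nu_*$ has uniform margins. Since $\Lambda_i^{-1}(u)$ is asymptotically proportional to $u$ as $u\downarrow0$, the measure $\mu_*=\widehat\nu_*$ is a curve of type $(\beta,\beta/\lambda)$. Its line is $\ell_*(a)=\beta+q(a-\beta)$, and $\ell_*(a_n)\ge a_{n+1}$ by (3.3).

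Therefore $\pi_-=\sum_k\varepsilon_k\mu_k+\mu_*$ has the required margins and satisfies the conditions of Proposition 2.5(ii). This proves (ii). $\square$

Taking $a_n=\beta+r^{n-1}(\alpha-\beta)$ for $n\ge2$, with $0\le r\le q$, gives the following sharp bounds.

**Corollary 3.1.** *Assume (3.1) and fix $n\ge2$. Over all couplings with $\alpha_1=\alpha$, the moment index of $M_n$ takes exactly the values in*

$$\big[\,\beta,\ \beta+q^{n-1}(\alpha-\beta)\,\big].$$

*A single CD coupling attains the upper endpoint at every horizon.*

**Remark 3.1.** (i) The best attainable exponent depends on the tail of the insurer's profits, which plays no role in (1.2) or (1.3). If $X^-$ has all moments finite instead of a regularly varying tail, the proof of (3.4) works for every $\gamma>0$. Every coupling with $\alpha_1=\alpha$ then has $\alpha_n=\beta$ for all $n\ge2$.

(ii) In Theorem 3.1(2)(ii), suppose that $a_2>\beta$. By Proposition 1.A(iii), $\mathrm P(X_2Y_2Y_1>x)$ has exponent $\beta<a_n$. So, for $n\ge2$, the usual approximation

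$$\psi_n(x)\approx\sum_{i=1}^n\mathrm P(X_iY_i\cdots Y_1>x)$$

is too large by a power of $x$. Also, $\psi_{n-1}=o(\psi_n)$, so ruin by time $n$ occurs at time $n$ with conditional probability tending to $1$.

(iii) By Theorem 1.B(iii), all couplings with $\alpha_1=\alpha$ have the same infinite-horizon moment index $\kappa\le\beta$. The differences described by Theorem 3.1 appear only at finite horizons.

Finally, we show that strictly decreasing exponents arise for a standard copula. Let $\mathcal N$ be the standard normal distribution function, and let $Z_1,Z_2$ be jointly normal and standard, with correlation $\rho\in(0,1)$. With $F^{\leftarrow}$ and $G^{\leftarrow}$ the left-continuous inverses, put

$$X=F^{\leftarrow}(\mathcal N(-Z_1)),\qquad Y=G^{\leftarrow}(\mathcal N(Z_2)). \tag{3.5}$$

Then $(X,Y)$ has the Gaussian copula with parameter $-\rho$.

**Theorem 3.2.** *Assume (3.1) and (3.5), and let $Y\ge y_0$ a.s. for some $y_0>0$. Then all the exponents exist, and*

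$$\alpha_1=\min\Big\{\alpha,\frac\beta{1-\rho^2}\Big\}.$$

*For $n\ge1$, $\alpha_{n+1}$ is the smaller root $p$ of*

$$\lambda(p-\beta)=(\alpha_n-p)\big(\beta-(1-\rho^2)p\big). \tag{3.6}$$

*The sequence $(\alpha_n)$ decreases strictly to $\beta$, and*

$$\lim_{n\to\infty}\frac{\alpha_{n+1}-\beta}{\alpha_n-\beta}=\frac{\rho^2\beta}{\lambda+\rho^2\beta}.$$

*Proof.* Write $Z_1=\rho Z_2+\sqrt{1-\rho^2}\,Z$, where $Z$ is standard normal and independent of $Z_2$. For real $z_1,z_2$,

$$\mathrm P(z_2<Z_2<z_2+1)\,\mathcal N\Big(\frac{z_1-\rho z_2-\rho}{\sqrt{1-\rho^2}}\Big)\le\mathrm P(Z_1<z_1,Z_2>z_2)\le\mathcal N(-z_2)\,\mathcal N\Big(\frac{z_1-\rho z_2}{\sqrt{1-\rho^2}}\Big). \tag{3.7}$$

Recall that $\ln\mathcal N(-z)\sim-z^2/2$ as $z\to\infty$. Hence, as $y\to\infty$,

- $\{Y>y\}=\{Z_2>z_2\}$ with $z_2\sim\sqrt{2\beta\ln y}$;
- $\{X>-y^\gamma\}=\{Z_1<z_1\}$ with $z_1\sim\sqrt{2\lambda\gamma\ln y}$.

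Therefore (3.7) gives

$$K(\gamma)=\beta+\frac{\big((\rho\sqrt\beta-\sqrt{\lambda\gamma})^+\big)^2}{1-\rho^2}. \tag{3.8}$$

We next find $\alpha_1$. Put $a^*=\min\{\alpha,\beta/(1-\rho^2)\}$. We have $\psi_1(x)\ge\overline F(x/y_0)$ and $\psi_1(x)\ge\mathrm P(X>1,Y>x)$. By (3.7) with $z_1$ fixed, the latter probability has exponent $\beta/(1-\rho^2)$. Thus $\overline\alpha_1\le a^*$.

Conversely, let $0<p<p'<a^*$. By (3.1) and (3.5),

$$(X^+)^p\le Ce^{p'Z_1^2/(2\alpha)},\qquad Y^p\le Ce^{p'Z_2^2/(2\beta)}.$$

On $\{Z_2\le0\}$, the variable $Y$ is bounded, and $\mathrm E(X^+)^p<\infty$. The event $\{X>0\}$ has the form $\{Z_1<c\}$. On $\{z_1<c,\ z_2>0\}$, the density of $(Z_1,Z_2)$ is at most

$$C\exp\Big(-\frac{z_1^2+z_2^2-2\rho cz_2}{2(1-\rho^2)}\Big).$$

Since $p'/\alpha<1$ and $p'/\beta<1/(1-\rho^2)$, it follows that $\mathrm E(X^+Y)^p<\infty$. Hence $\alpha_1=a^*>\beta$, and Proposition 2.3 applies.

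Let $a=\alpha_n>\beta$. For $\gamma\ge\rho^2\beta/\lambda$, the quotient in (2.5) equals $(\beta+\gamma a)/(1+\gamma)$, which increases with $\gamma$. So removing the positive-part sign in (3.8) does not change the infimum. The quotient then becomes the Rayleigh quotient, at the vector $(1,\sqrt\gamma)$, of the matrix

$$\frac1{1-\rho^2}\begin{pmatrix}\beta&-\rho\sqrt{\beta\lambda}\\-\rho\sqrt{\beta\lambda}&\lambda+(1-\rho^2)a\end{pmatrix}.$$

The off-diagonal entries are negative, so the smaller eigenvalue has an eigenvector with positive entries. The infimum is therefore this eigenvalue, and the characteristic equation simplifies to (3.6).

The right side of (3.6) minus its left side is a convex quadratic in $p$. It is positive at $p=\beta$ and negative at $p=a$. Hence the smaller root lies in $(\beta,a)$, and by (2.5) it equals $\alpha_{n+1}$.

Letting $n\to\infty$ in (3.6) gives $\alpha_n\downarrow\beta$. With $h_n=\beta-(1-\rho^2)\alpha_{n+1}$, equation (3.6) also gives

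$$\frac{\alpha_{n+1}-\beta}{\alpha_n-\beta}=\frac{h_n}{\lambda+h_n}.$$

Since $h_n\to\rho^2\beta$, the proof is complete. $\square$

For example, if $\alpha=\lambda=3$, $\beta=2$ and $\rho^2=1/2$, the first four exponents are approximately $3$, $2.228$, $2.056$ and $2.014$. With the same margins and independent risks, every exponent equals $2$.
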